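# A short convergence proof for a nonmonotone trust region interior point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the trust region interior point algorithm of Jia and Zhu for bound-constrained nonlinear systems, whose line search has memory $M$. Assuming only a continuously differentiable system and bounded iterates, we prove from one lemma that the least scaled gradient norm among $M+1$ consecutive iterates tends to zero. This gives their lower-limit theorem for every $M$ and their full-limit theorem for $M=0$. For every $M\ge1$, an explicit example shows that the full-limit theorem is false as stated. We prove that it does hold if the merit values converge, or if the Jacobian is nonsingular at the limit points where the scaled gradient vanishes.

**Key words:** trust region method; nonmonotone line search; bound constraints; global convergence

## 1 Introduction

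Consider the problem
$$F(x)=0,\qquad x\in\Omega=\{x\in\mathbf R^n\mid l\le x\le u\},\tag{1.1}$$
where $F$ is continuously differentiable on an open set containing $\Omega$, with values in $\mathbf R^n$. The bounds satisfy $l<u$ and may be infinite. Jia and Zhu [1] minimize $f=\frac12\|F\|^2$ by combining scaled trust region steps with the nonmonotone line search of [2], which remembers $M$ earlier values of $f$. Let $\varphi_k$ be the norm of the scaled gradient at the $k$th iterate. Under boundedness assumptions and isolation of the stationary points, Theorems 3.4 and 4.1 of [1] assert, respectively,
$$\liminf_{k\to\infty}\varphi_k=0,\tag{1.2}$$
$$\lim_{k\to\infty}\varphi_k=0.\tag{1.3}$$

The usual proofs establish (1.2) first and then deduce (1.3) by an argument going back to Thomas [3]; see [4, Theorem 6.4.6] and, for a recent account, [5]. Nonmonotone analyses add a third stage, taken from [2], to show that $f(x_k)$ converges. That stage needs control of the steps, such as the hypothesis $\|d_k\|\le c\|\nabla f(x_k)\|$ in [6, Lemma 7]. It is invoked in [1] without such a hypothesis.

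We replace the three stages by one. Whenever the iterates are bounded, we prove
$$\lim_{k\to\infty}\ \min_{k\le j\le k+M}\varphi_j=0.\tag{1.4}$$
This contains (1.2) for all $M$, and it is (1.3) when $M=0$. For $M\ge1$, statement (1.3) cannot be proved under the assumptions of [1], because it is false.

Two observations keep the proof short. Since the model is convex, a single Armijo inequality settles both the line search and the ratio test. Since neighbouring radii are comparable, their sum can be bounded by the decrease of the reference value alone. We need no multiplier characterization of the step, no estimate of the model error, no Lipschitz constant and no isolation assumption.

Several ingredients are borrowed. The closing comparison of the levels $\epsilon$ and $2\epsilon$ is Thomas's. Summing the radii where the gradient is large appears in [7], and treating a nonmonotone line search in blocks of iterations appears in Dai [8]. Lipschitz assumptions are avoided for affine scaling methods in [9]. Yuan [10] gave a cycling example for a different trust region method, which accepts every decrease.

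Section 2 recalls the algorithm, and Section 3 proves (1.4). Section 4 gives two sufficient conditions for (1.3), and Section 5 presents the counterexample. We do not treat the local rate of convergence.

## 2 Algorithm

For $x\in\Omega$, let $D(x)$ be the diagonal matrix with entries
$$D^{ii}(x)=\min\{x^i-l_i,\ u_i-x^i\},$$
except that $D^{ii}(x)=1$ when both bounds are infinite. The function $\varphi(x)=\|D(x)\nabla f(x)\|$ is continuous on $\Omega$. A subscript $k$ on $F,F',f,D,\varphi$ denotes evaluation at $x_k$, and $g_k=\nabla f(x_k)=(F_k')^TF_k$.

Fix an integer $M\ge0$, a point $x_0$ with $l<x_0<u$, and parameters
$$\beta,\omega\in(0,1),\quad 0<\eta_1<\eta_2<1,\quad 0<\gamma_1<\gamma_2<1<\gamma_3,\quad 0<\Delta_0\le\Delta_{\max}.$$

**Main steps** [1]. For $k=0,1,\dots$:

(1) If $\varphi_k=0$, stop.

(2) Let $d_k$ solve
$$(S_k)\qquad \min\ \psi_k(d)=\tfrac12\|F_k'd+F_k\|^2\quad\text{s.t.}\quad\|D_k^{-1}d\|\le\Delta_k,\quad l<x_k+d<u.$$

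(3) Put $R_k=\max\{f_j\mid\max(0,k-M)\le j\le k\}$. Let $\alpha_k$ be the first $\alpha$ among $1,\omega,\omega^2,\dots$ with
$$f(x_k+\alpha d_k)\le R_k+\alpha\beta g_k^Td_k,\tag{2.1}$$
and set $x_{k+1}=x_k+\alpha_kd_k$.

(4) With $\rho_k=(f_k-f_{k+1})/(\psi_k(0)-\psi_k(\alpha_kd_k))$, choose
$$\Delta_{k+1}\in\begin{cases}[\gamma_1\Delta_k,\gamma_2\Delta_k]&\text{if }\rho_k\le\eta_1,\\ (\gamma_2\Delta_k,\Delta_k]&\text{if }\eta_1<\rho_k<\eta_2,\\ (\Delta_k,\min\{\gamma_3\Delta_k,\Delta_{\max}\}]&\text{if }\rho_k\ge\eta_2.\end{cases}$$
In the last case, take $\Delta_{k+1}=\Delta_{\max}$ if $\Delta_k=\Delta_{\max}$.

**Remark.** The stopping tolerance is zero because the theorems concern infinite sequences. Every $d$ with $\|D_k^{-1}d\|<1$ satisfies $l<x_k+d<u$. As in [1], we take $(S_k)$ to have a solution, which is automatic when $\Delta_k<1$. The model is convex and satisfies
$$\psi_k(d)-\psi_k(0)=g_k^Td+\tfrac12\|F_k'd\|^2\ge g_k^Td.\tag{2.2}$$
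If $\varphi_k>0$, then $\psi_k(d_k)<\psi_k(0)$. Hence $g_k^Td_k<0$, step 3 terminates, and the denominator of $\rho_k$ is positive.

## 3 Convergence Analysis

We use only the following part of Assumption 1 of [1].

**Assumption 1** The algorithm generates an infinite bounded sequence $\{x_k\}$.

Under this assumption there is a $\chi>0$ with $\|D_k\|\le\chi$ and $\|F_k'D_k\|^2\le\chi$ for all $k$. In particular $\|d_k\|\le\chi\Delta_k$. All the points $x_k$ and $x_k+d_k$ therefore lie in a compact convex subset of $\Omega$, on which $\nabla f$ and $\varphi$ are uniformly continuous.

By (2.1), $f_{k+1}\le R_k$, so $R_k$ decreases to a limit $R_\infty\ge0$. By step 4, with $\Gamma=\max\{\gamma_3,1/\gamma_1\}^M$,
$$\Delta_i\le\Gamma\Delta_j\qquad\text{whenever }|i-j|\le M.\tag{3.1}$$

**Lemma 3.1** Let Assumption 1 hold. For every $\epsilon>0$ there are $c,\delta>0$ such that, whenever $\varphi_k\ge\epsilon$:

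(a) $f_{k+1}\le R_k-c\Delta_k$;

(b) if $\Delta_k\le\delta$, then $\Delta_{k+1}\ge\Delta_k$.

**Proof** Fix $t\in(0,1)$ with $t\Delta_{\max}<\min\{1,\epsilon/\chi\}$. The step $d=-t\Delta_kD_k^2g_k/\varphi_k$ has $\|D_k^{-1}d\|=t\Delta_k<1$, so it is feasible for $(S_k)$. Comparing $d_k$ with $d$ and using (2.2) gives
$$g_k^Td_k\le\psi_k(d_k)-\psi_k(0)\le-t\Delta_k\epsilon+\tfrac12t^2\Delta_k^2\chi\le-\tau\Delta_k,\qquad\tau=\tfrac12t\epsilon.\tag{3.2}$$

Let $\kappa=\max\{\beta,\eta_2\}<1$. By the mean value theorem and the uniform continuity of $\nabla f$, there is a $\delta\in(0,\Delta_{\max}]$, independent of $k$, such that
$$f(x_k+\alpha d_k)-f_k-\alpha g_k^Td_k\le(1-\kappa)\tau\alpha\Delta_k$$
whenever $0<\alpha\le1$ and $\alpha\Delta_k\le\delta$. For these $\alpha$, (3.2) yields
$$f_k-f(x_k+\alpha d_k)\ge-\kappa\alpha g_k^Td_k.\tag{3.3}$$

Since $\kappa\ge\beta$ and $f_k\le R_k$, every such $\alpha$ satisfies (2.1). Thus $\alpha_k=1$ or $(\alpha_k/\omega)\Delta_k>\delta$, and in either case $\alpha_k\ge\omega\delta/\Delta_{\max}$. Now (2.1) and (3.2) give (a) with $c=\beta\tau\omega\delta/\Delta_{\max}$.

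If $\Delta_k\le\delta$, then $\alpha_k=1$, and (3.3) and (2.2) give $f_k-f_{k+1}\ge\kappa(\psi_k(0)-\psi_k(d_k))$. So $\rho_k\ge\eta_2$, which proves (b). □

**Theorem 3.2** Let Assumption 1 hold. Then
$$\lim_{k\to\infty}\ \min_{k\le j\le k+M}\|D_j(F_j')^TF_j\|=0.$$
In particular, (1.2) holds for every $M$, and (1.3) holds for $M=0$.

**Proof** Otherwise there are an $\epsilon>0$ and infinitely many $p$ with $\varphi_p,\dots,\varphi_{p+M}\ge2\epsilon$. For such a $p$, let $q$ be the first later index with $\varphi_q<\epsilon$, or $q=\infty$ if there is none. Then $q>p+M$.

For $p\le k<q-M$, Lemma 3.1(a) applies at each of $k,\dots,k+M$. Together with (3.1), it gives
$$R_{k+M+1}=\max_{k\le j\le k+M}f_{j+1}\le R_k-c\min_{k\le j\le k+M}\Delta_j\le R_k-\frac{c}{(M+1)\Gamma}\sum_{j=k}^{k+M}\Delta_j.$$
These blocks of indices cover $p\le j<q$. Summing over $k$ and telescoping, we obtain
$$\sum_{p\le j<q}\Delta_j\le\frac{(M+1)^2\Gamma}{c}\,(R_p-R_\infty).\tag{3.4}$$

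If $q=\infty$, then $\Delta_j\to0$ by (3.4). Lemma 3.1(b) then makes the positive sequence $\{\Delta_j\}$ eventually nondecreasing, which is impossible. So $q$ is finite, and (3.4) gives
$$\|x_q-x_p\|\le\chi\sum_{p\le j<q}\Delta_j\to0\qquad(p\to\infty).$$
But $\varphi_p-\varphi_q>\epsilon$, contrary to the uniform continuity of $\varphi$. □

## 4 Properties of the Strong Convergence

For $M\ge1$, the full limit needs a further hypothesis. Condition (a) below is the property used in equations (3.8) and (4.2) of [1]. Condition (b) holds, for instance, when $F'$ is nonsingular throughout $\Omega$.

**Theorem 4.1** Let Assumption 1 hold, with any $M\ge0$. Then $\varphi_k\to0$ under either of the following conditions:

(a) the sequence $\{f_k\}$ converges;

(b) $F'(x^*)$ is nonsingular at every limit point $x^*$ of $\{x_k\}$ with $\varphi(x^*)=0$.

**Proof** (a) Here $R_k-f_{k+1}\to0$. Suppose that $\varphi_k\ge\epsilon>0$ along a subsequence. Along it, $\Delta_k\to0$ by Lemma 3.1(a), so (3.1) gives $x_{k+i}-x_k\to0$ for $0\le i\le M$. By uniform continuity, $\min_{k\le j\le k+M}\varphi_j\ge\epsilon/2$ for all large $k$ in the subsequence. This contradicts Theorem 3.2.

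(b) The function $\alpha\mapsto\psi_k(\alpha d_k)$ attains its minimum over $[0,1]$ at $\alpha=1$, so its derivative there is nonpositive. Hence
$$\|F_k'd_k\|^2\le-g_k^Td_k\le\varphi_k\Delta_{\max}.\tag{4.1}$$
Take any sequence of indices tending to infinity along which $\varphi_k\to0$. The Jacobian is nonsingular at every limit point of the corresponding iterates. Thus (4.1) gives $d_k\to0$, and so $\varphi_{k+1}\to0$, along the same indices.

By Theorem 3.2, we can choose $j(k)\in\{k-M,\dots,k\}$ with $\varphi_{j(k)}\to0$. Applying the preceding observation $M$ times gives $\varphi_{j(k)+i}\to0$ for $0\le i\le M$. Since $k$ is one of the indices $j(k)+i$, we conclude that $\varphi_k\to0$. □

## 5 A Numerical Example

Take $n=1$ and
$$\Omega=[-3,4],\qquad F(x)=\sqrt{x^2+\tfrac14},\qquad f(x)=\tfrac12x^2+\tfrac18.$$
Assumptions 1–3 of [1] require a compact level set containing the iterates, bounds on $D$, $F'^TF'$ and $DF'^TF'D$, and isolated solutions of the first order optimality system. They all hold here, since $\Omega$ is compact, $F$ is smooth, and $0$ is the only such solution. Both $F'$ and $\nabla f$ are also Lipschitz on $\mathbf R$.

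We use the values $\eta_1=0.1$, $\eta_2=0.75$, $\gamma_1=0.2$, $\gamma_2=0.5$, $\gamma_3=2$, $\Delta_{\max}=0.96$ from the experiments in [1], together with $\omega=\frac12$ and any $\beta\in(0,\frac14]$. Put
$$t_k=2^{-k-3},\qquad s_k=1+\tfrac32t_k,\qquad r_k=\frac{s_k}{3-t_k}.$$

**Theorem 5.1** For every $M\ge1$, the sequence
$$(x_k,\Delta_k)=\begin{cases}(1+t_k,\ r_k)&k\text{ even},\\(-t_k,\ 2r_k)&k\text{ odd}\end{cases}$$
is a run of the algorithm on this problem, and $\varphi_{2j}\to3$. Hence Theorem 4.1 of [1] is false for every $M\ge1$.

**Proof** The numbers $r_k$ decrease from $\frac{19}{46}$ towards $\frac13$. So $0.8<r_{k+1}/r_k<1$ and $\Delta_k<\Delta_{\max}<1$. For both parities, $D_k=3-t_k$ and $g_k=x_k$. The unconstrained minimizer of $\psi_k$ is $-(x_k+1/(4x_k))$, and therefore
$$d_k=-\operatorname{sign}(x_k)\min\Big\{D_k\Delta_k,\ |x_k|+\frac1{4|x_k|}\Big\}.$$
We check that each iteration leads to the next listed pair.

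*Let $k$ be even.* Then $D_k\Delta_k=s_k=x_k+t_k/2<x_k+1/(4x_k)$. Thus $d_k=-s_k$ and $x_k+d_k=-t_{k+1}=x_{k+1}$. Since
$$f_k-f_{k+1}=\tfrac12s_k(x_k-t_k/2)\ge\tfrac14s_kx_k\ge-\beta g_k^Td_k,$$
step 3 gives $\alpha_k=1$. The predicted reduction is at most $\psi_k(0)=f_k$. Also $f_k\ge\frac58$ and $f_{k+1}\le\frac{65}{512}$, so
$$\rho_k\ge1-f_{k+1}/f_k>0.75.$$
Step 4 therefore permits $\Delta_{k+1}/\Delta_k=2r_{k+1}/r_k\in(1.6,2)$.

*Let $k$ be odd.* Then $D_k\Delta_k=2s_k<3<1/(4t_k)$, so $d_k=2s_k$. The value $\alpha=1$ is rejected, because $f(2+2t_k)>f_0\ge R_k$. The value $\alpha=\frac12$ gives the point $1+t_{k+1}=x_{k+1}$. It is accepted, because $M\ge1$ implies
$$R_k-f_{k+1}\ge f_{k-1}-f_{k+1}=\tfrac34t_k\big(2+\tfrac52t_k\big)\ge\tfrac32t_k\ge\beta t_ks_k=-\tfrac12\beta g_k^Td_k.$$
As $f_{k+1}>f_k$, we have $\rho_k<0$. Step 4 therefore permits $\Delta_{k+1}/\Delta_k=r_{k+1}/(2r_k)\in(0.4,0.5)$.

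Finally, $\varphi_k=(3-t_k)(1+t_k)\to3$ along the even indices. □

Table 1 Limits of the run in Theorem 5.1

| indices | $x_k$ | $\Delta_k$ | $\alpha_k$ | $f_k$ | $\varphi_k$ |
|---|---|---|---|---|---|
| even | $1$ | $1/3$ | $1$ | $5/8$ | $3$ |
| odd | $0$ | $2/3$ | $1/2$ | $1/8$ | $0$ |

The table agrees with Theorem 3.2. It also locates the gap in [1]: $R_k$ converges but $f_k$ does not, so equations (3.8) and (4.2) there fail.

The example uses the freedom in the choice of radius that the algorithm allows. It does not depend on $F$ having no zero. Subtracting $4\max\{0,-2-x\}^3$ from $F$ creates a zero in $(-3,-2)$, keeps the number of stationary points finite, and leaves the run unchanged.
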